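# On the computational cost of the extended promotion time cure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended promotion time cure model was proposed because its likelihood can be profiled explicitly, which makes it easy to fit. We determine how far this ease extends for the modified Cox links $\exp\{(\gamma^Tx)^k\}$, with $k\ge3$ odd. The data follow the model. A number $L$ bounds the dimension, the covariates and the constants of follow-up, event probability and identifiability, and $D$ bounds the absolute log relative risk. The maximum likelihood estimator is accurate from $L^{O(1)}$ observations. Yet under the randomized exponential time hypothesis there is $c>0$ such that no estimator finds the sign of a coefficient of size $1/4$, uniformly over these laws, in time $L^{O(1)}\exp(c\sqrt{D\log D})$. We give an algorithm that matches this bound up to the value of $c$. The gap disappears if $k=1$ or if the baseline hazard is known. We also treat the model with one baseline per centre. There, unless NP = RP, the Box–Cox links are the only efficiently computable analytic links with positive derivative that allow estimation in polynomial time.

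## 1 Introduction

In the regression model of Cox (1972), a lifetime $T$ with covariates $X\in\mathbb R^d$ has conditional survival function $\exp(-e^{\gamma^Tx}\Lambda(t))$. The unknown baseline $\Lambda$ causes no computational difficulty. It can be profiled out, and what remains is a concave function of $\gamma$.

When some subjects never experience the event, a standard alternative is the promotion time cure model (Yakovlev and Tsodikov, 1996). Its nonparametric maximum likelihood estimator (NPMLE) involves an implicitly defined Lagrange multiplier (Zeng et al., 2006; Portier et al., 2017). Portier, Van Keilegom and El Ghouch (2018) removed the multiplier by passing to the extended model

$$S(t\mid x)=\exp\{-g(\gamma,x)\,\theta F(t)\},$$

where $g$ is a known positive function, $\theta>0$, and $F$ is an unknown distribution function; see also Beyhum et al. (2022). For every $g$, the NPMLE of $\gamma$ maximizes an explicit partial likelihood, and under regularity conditions it is asymptotically normal. One of their examples is the modified Cox model, which for odd $k$ reads

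$$g(\gamma,x)=\exp\{(\gamma^Tx)^k\}.$$

They simulate it with $k=3$ and fit it with $k=3,5,7$.

Their work was motivated by the question of whether a cure model can be estimated as simply as the Cox model. An explicit objective does not settle this question, because the objective need not be concave. Nor would it be settled by exhibiting data sets on which maximization is hard. Such data might be improbable under the model, and a different estimator might do well. There is even reason for optimism, since regression with a known increasing link is usually solvable by convex optimization.

The aim of this paper is to find the cost of estimating $\gamma$, by any method, from correctly specified data. Let $L$ bound the size and conditioning of the problem, as defined in Section 2.1, and let $D$ bound $|\log g(\gamma_0,X)|$. Our contributions are the following, the first three being for fixed odd $k\ge3$.

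(i) The NPMLE is accurate from $L^{O(1)}$ observations, but no polynomial-time estimator is uniformly accurate unless NP = RP. Under the randomized exponential time hypothesis, time $L^{O(1)}\exp(c\sqrt{D\log D})$ is insufficient for some $c>0$, however many observations are available.

(ii) This exponent is sharp up to a constant factor. With $L^{O(1)}\exp(O(\sqrt{D\log D}))$ observations and operations, the global NPMLE can be computed with high probability. Under the same hypothesis, the boundary of polynomial time is therefore at $D\asymp(\log L)^2/\log\log L$.

(iii) The obstruction comes from the nuisance parameter. If the baseline $\theta F$ is known, polynomial time suffices for every $D$.

(iv) If each of many centres has its own baseline, hardness occurs with hazard ratios at most 2. In this setting we classify all efficiently computable analytic links with positive derivative. Unless NP = RP, only the Box–Cox links are tractable.

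The lower bounds are worst-case over covariate laws and baselines, and they concern the regression vector, not prediction. With a single baseline, the hard laws have very large hazard ratios. By (ii), this is unavoidable.

Section 2 gives the framework and discusses earlier work. Section 3 contains the matching bounds and Section 4 the classification of links. All proofs are in the Appendix.

## 2 The data, the model, the algorithms

### 2.1 Framework

We observe independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$, and $C$ is a finite censoring time. An odd integer $k$ is fixed, with $k\ge3$ unless stated otherwise. Put $f_\gamma(x)=(\gamma^Tx)^k$, $f_0=f_{\gamma_0}$ and $g_0=e^{f_0}$. We assume that

$$P(T>t\mid X)=\exp\{-g_0(X)\Lambda_0(t)\},$$

where $\Lambda_0=\theta_0F_0$ is absolutely continuous and is constant after a threshold $\tau$. The parameter set $B$ is the closed unit ball for the Euclidean norm $|\cdot|$.

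Let $\sigma(t)=1/(1+e^{-t})$ and let $X'$ be an independent copy of $X$. For a function $f$, define

$$\pi_f(x,x')=\sigma(f(x)-f(x')),\qquad \Delta(f)^2=E\big[\{\pi_f(X,X')-\pi_{f_0}(X,X')\}^2\big].$$

We write $\pi_\gamma$, $\pi_0$ and $\Delta(\gamma)$ for $\pi_{f_\gamma}$, $\pi_{f_0}$ and $\Delta(f_\gamma)$. The number $\pi_0(x,x')$ is the probability that $x$ fails before $x'$, given that at least one of them fails.

For integers $L,D\ge2$, let $\mathcal M(L,D)$ be the set of laws satisfying the following assumptions.

**(H1)** $T$ and $C$ are independent given $X$. Almost surely, $P(C>\tau\mid X)\ge1/L$ and $P(T\le\tau\mid X)\ge1/L$.

**(H2)** $d\le L$, $|\gamma_0|\le1/2$, and $|X|\le L$ almost surely.

**(H3)** $\Delta(\gamma)\ge|\gamma-\gamma_0|/L$ for every $\gamma\in B$.

**(H4)** $|f_0(X)|\le D$ almost surely.

These classes increase with $L$ and $D$, and (H4) is automatic when $D\ge L^k$.

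We have $\Delta(\gamma)=0$ exactly when $g(\gamma,X)/g_0(X)$ is constant. So (H3) is a quantitative form, on $B$, of the identifiability assumption of Portier et al. (2018). It also makes their information matrix nonsingular. Indeed, a null vector $v$ would make $v^T\nabla_\gamma f_{\gamma_0}(X)$ constant, and then $\Delta(\gamma_0+sv)=O(s^2)$. Their other assumptions follow from (H1) and (H2).

Throughout, the positive constants $c$ and $A$, and those hidden in $O(\cdot)$, depend only on the link.

### 2.2 Nonparametric maximum likelihood

Let $R_i(t)=1\{Y_i\ge t\}$. The NPMLE $\hat\gamma$ maximizes over $B$ the function

$$\ell_n(\gamma)=\sum_{i=1}^n\delta_i\Big\{f_\gamma(X_i)-\log\sum_{j=1}^nR_j(Y_i)e^{f_\gamma(X_j)}\Big\}.$$

The estimators of $\theta_0$, $F_0$ and the cure probability are explicit functions of $\hat\gamma$. The accuracy of $\hat\gamma$ has a bound that does not involve $D$.

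**Proposition 1.** *Let $k\ge1$ be odd and $n\ge2$. Under (H1)–(H3), with probability at least $1-1/n$, every maximizer satisfies*

$$|\hat\gamma-\gamma_0|\le AL^3\sqrt{\log(nL)/n}.$$

### 2.3 Algorithms

An algorithm is a randomized Turing machine that is given $L$, $D$ and $d$. It may read $\delta_i$, compare two observed times, or read $X_i$ and $Y_i$ to within $2^{-b}$ at cost $b$. Its guarantees must hold for every rounding rule. In the lower bounds it may use as many observations as its running time allows.

An algorithm *finds the sign* on a class if, for every law in the class with $|\gamma_{0,1}|=1/4$, it returns the sign of $\gamma_{0,1}$ with probability at least $2/3$.

The *randomized exponential time hypothesis* (rETH; see Impagliazzo and Paturi, 2001) states that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{\varepsilon m})$.

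### 2.4 Link with other work

Asymptotic theory for general relative risks goes back to Prentice and Self (1983). Beyhum et al. (2022) add results on misspecification and on lasso-type estimators for the cure model. These works bound statistical error. To our knowledge, no bound of the kind proved here was known for correctly specified data from this model.

Efficient algorithms for monotone single-index regression are due to Kalai and Sastry (2009) and Kakade et al. (2011), and we use their update. Computational gaps for Gaussian single-index models (Song et al., 2021; Damian et al., 2024) come from non-monotone links and persist when the noise law is known. Here the link is increasing, and the gap vanishes when the baseline is known.

Several other ideas are borrowed. Pitt and Valiant (1988) obtained hardness of learning by simulating a sample from a combinatorial instance, and observed that enlarging a model can make it easier to fit. Items are grouped by comparable weight in algorithms for multinomial logit models (Chierichetti et al., 2026). Proposition 1 uses the Hellinger martingale method (see van de Geer, 1995). The new ingredients are a way to hide about $\log D$ bits in the risk level of one group, and an algorithm whose cost per group is of the same order.

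## 3 The cost of estimation

### 3.1 Lower bound

**Proposition 2.** *Let $k\ge3$ be odd.*

*(i) Unless NP = RP, no algorithm finds the sign on all the classes $\mathcal M(L,L)$ in time polynomial in $L$.*

*(ii) Under rETH there is $c>0$ such that, for every $a>0$, no algorithm finds the sign on all the classes $\mathcal M(L,D)$ in time*

$$L^a\exp\big(c\sqrt{D\log D}\big).$$

By Proposition 1, the same bounds apply to approximating the NPMLE on typical samples of size $L^{O(1)}$. The hard laws have finitely supported covariates and constant censoring after $\tau$. Their overall cure rate is bounded away from zero.

### 3.2 A matching algorithm

**Proposition 3.** *Let $k\ge3$ be odd. There are a constant $A$ and an algorithm, running in time $n^{O(1)}$, with the following property. For every law in $\mathcal M(L,D)$ and every*

$$n\ge L^A\exp\big(A\sqrt{D\log D}\big),$$

*with probability at least $1-2/n$ the NPMLE is unique and the output is within $1/n$ of it.*

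In particular, the output has the normal limit obtained for $\hat\gamma$ by Portier et al. (2018). The censoring may depend on the covariates.

The exponent has an informal explanation. With $e^G$ observations one can measure hazard ratios up to about $e^G$. The population then splits into at most about $D/G$ groups, whose relative levels are absorbed by the unknown baseline. When $k=1$, the index structure imposes linear equations on these levels. When $k\ge3$ the equations are nonlinear, and each level costs a factor polynomial in $D$. The total cost is about $e^G+D^{D/G}$, which is smallest for $G\asymp\sqrt{D\log D}$.

### 3.3 The role of the baseline

**Proposition 4.** *Suppose that $k=1$, or that $k$ is odd and the algorithm may also read the values $\Lambda_0(Y_i)$. Then the conclusion of Proposition 3 holds for all $n\ge L^A$, whatever $D$ is.*

### 3.4 The boundary of polynomial time

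**Corollary 5.** *Let $k\ge3$ be odd and let $D=D(L)$ be computable in time polynomial in $L$. If $D=O((\log L)^2/\log\log L)$, the conclusion of Proposition 3 holds for all $n$ exceeding a polynomial in $L$. If $D\log\log L/(\log L)^2\to\infty$ and rETH holds, no algorithm finds the sign on the classes $\mathcal M(L,D(L))$ in time polynomial in $L$.*

## 4 Several baselines

In Proposition 2, large hazard ratios serve only to prevent comparisons between groups. Stratification has the same effect.

Suppose that each subject has an observed centre $Z\in\{0,\dots,L\}$ and cumulative hazard $\exp\{\Gamma(\gamma_0^TX)\}\Lambda_Z(t)$. Each baseline is unknown, absolutely continuous and constant after $\tau$. Let $\mathcal M_\Gamma(L)$ be defined by (H1)–(H3), with the following changes: $f_\gamma(x)=\Gamma(\gamma^Tx)$, the conditioning in (H1) is on $(X,Z)$, $|X|\le1$, and the expectation defining $\Delta^2$ includes the factor $1\{Z=Z'\}$.

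We call $\Gamma$ a *Box–Cox link* if $1/\Gamma'$ is affine. This means that $e^{\Gamma(u)}$ is proportional to $e^{\nu u}$ or to $(1+\mu u)^\nu$.

**Proposition 6.** *Let $\Gamma$ be analytic with $\Gamma'>0$ on a neighbourhood of $[-1,1]$, and computable to $b$ digits in time polynomial in $b$. Let $0<\epsilon<1$.*

*(i) On $\mathcal M_\Gamma(L)$, the vector $\gamma_0$ can be estimated within $\epsilon$, with probability $0.9$, from $(L/\epsilon)^{O(1)}$ observations.*

*(ii) If $\Gamma$ is a Box–Cox link, this can be done in time $(L/\epsilon)^{O(1)}$.*

*(iii) Otherwise, unless NP = RP, no algorithm finds the sign on the classes $\mathcal M_\Gamma(L)$ in time polynomial in $L$. This remains true if all hazard ratios are at most $2$ and all cure probabilities are at least $1/4$.*

# Appendix

Section A proves the propositions from three statements, (B.1) to (B.3), which are established in Section B. Section C contains the technical lemmas.

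We write $\psi(v)=v^{1/k}$ for the real root. A *system of size $N$* is a list of at most $N$ equations $\sum_iW_{ri}b_i=w_r$, with integers $W_{ri},w_r\in[-2,2]$, that has exactly one solution $b^0\in\{0,1\}^N$.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

We show in Section B that, for odd $k\ge1$, with probability at least $1-1/n$,

$$\ell_n(\gamma)-\ell_n(\gamma_0)\le-cnL^{-5}|\gamma-\gamma_0|^2+O(L\log(nL))\quad\text{for all }\gamma\in B.\tag{B.1}$$

At a maximizer the left side is nonnegative, which gives the result. ∎

### A.2 Proof of Proposition 2

Section B establishes the following reduction, for some integer constant $A_1\ge1$.

**(B.2)** *Let $N$ be large, let $q$ be a power of two with $2\le q\le N^{1/3}$, and put $K=\lceil N/\log_2q\rceil$. An algorithm that finds the sign on $\mathcal M(N^{A_1q^2},KN+1)$ in time $t\le e^{N/2}$ yields one that solves systems of size $N$, with probability at least $2/3$, in time $(Nt)^{O(1)}$.*

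For (i), take $q=2$ and apply Lemma C.4.

For (ii), take $q$ as large as allowed. Then $L=N^{A_1q^2}=e^{o(N)}$ and $D=KN+1\sim3N^2/\log_2N$. For large $N$ we have $\sqrt{D\log D}\le3N$, so the proposed running time is at most $e^{4cN}$. For small enough $c$, this contradicts Lemma C.4. ∎

### A.3 Proof of Proposition 3

The main step is a preliminary estimator, constructed in Section B.

**(B.3)** *For each fixed integer $a\ge1$ there is an algorithm with running time $L^{O(1)}\exp(O(\sqrt{D\log D}))$ that, on $\mathcal M(L,D)$, estimates all coordinates of $\gamma_0$ within $2L^{-a}$ with probability at least $0.9$. The constants may depend on $a$.*

On $B$, the first three derivatives of $\gamma\mapsto f_\gamma(X)$ have norm $O(L^k)$. Hence the second and third derivatives of $\ell_n$ have norm $O(nL^{3k})$.

Put $s=c_1L^{-3k-5}$ and work on the event (B.1). For a unit vector $v$, add the inequalities (B.1) at $\gamma_0+sv$ and $\gamma_0-sv$. Taylor's formula gives, whenever $|\gamma-\gamma_0|\le s$,

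$$v^T\nabla^2\ell_n(\gamma)v\le-2cnL^{-5}+O(s^{-2}L\log(nL))+O(nL^{3k}s).$$

Choose $c_1$ small and then $A$ large. For $n\ge L^A$ the right side is at most $-cnL^{-5}$, and every maximizer lies within $s/4$ of $\gamma_0$. Thus $\hat\gamma$ is unique.

Choose $a$ with $2L^{1-a}\le s/4$. Run (B.3) on $\lfloor\sqrt n\rfloor$ disjoint subsamples, which is possible if $A$ is large, and take the coordinatewise median. By Hoeffding's inequality, the median is within $s/4$ of $\gamma_0$ with probability at least $1-1/n$.

The ball of radius $s/2$ around the median then contains $\hat\gamma$. On this ball $\ell_n$ is strongly concave, with condition number $L^{O(1)}$. Projected gradient ascent reaches accuracy $1/n$ in $L^{O(1)}\log n$ steps. ∎

### A.4 Proof of Proposition 4

By Section A.3, it suffices to find a polynomial-time estimator with $E|\tilde\gamma-\gamma_0|^2\le L^{O(1)}/\sqrt n$. For $k=1$, this follows from (H3) and inequality (1) in Section B.

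For a known baseline, put

$$H_\gamma=e^{f_\gamma(X)}\Lambda_0(Y),\qquad U(\gamma)=\{1-(1+\delta)e^{-H_\gamma}\}X,$$

so that $|U|\le L$. Let $M(t)=\delta1\{Y\le t\}-g_0(X)\Lambda_0(t\wedge Y)$ be the counting process martingale. Then $U(\gamma_0)=-X\int e^{-g_0(X)\Lambda_0}\,dM$ has mean zero. Since the link is increasing,

$$(\gamma-\gamma_0)^TEU(\gamma)\ge E\big[|e^{-H_\gamma}-e^{-H_{\gamma_0}}|\;|(\gamma-\gamma_0)^TX|\big].$$

Write $h=f_\gamma(X)-f_0(X)$, so that $|h|\le kL^{k-1}|(\gamma-\gamma_0)^TX|$. Given $X$ and $C>\tau$, the variable $H_{\gamma_0}$ is the minimum of a standard exponential variable and $g_0(X)\theta_0$, which is at least $1/L$. So, given $X$, we have $H_{\gamma_0}\in[1/L,1]$ with probability at least $c/L$. On this event,

$$|e^{-H_\gamma}-e^{-H_{\gamma_0}}|\ge cL^{-1}\min(|h|,1).$$

Also $\Delta(\gamma)^2\le4E\min(h^2,1)$. With (H3), these bounds give

$$(\gamma-\gamma_0)^TEU(\gamma)\ge cL^{-k-3}|\gamma-\gamma_0|^2.$$

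Lemma C.2 now provides the estimator. ∎

### A.5 Proof of Corollary 5

In the first case $\sqrt{D\log D}=O(\log L)$, and Proposition 3 applies.

In the second case, take $q$ maximal in (B.2) and $L=2^{\lceil\varepsilon N\rceil}$. For each fixed $\varepsilon>0$ and all large $N$, the class in (B.2) is contained in $\mathcal M(L,D(L))$. An algorithm with running time $L^a$ would therefore solve systems in time $e^{O(a\varepsilon N)}$. For small $\varepsilon$, this contradicts Lemma C.4. ∎

### A.6 Proof of Proposition 6

Split the sample into disjoint pairs, and let $J,J'$ be as in Lemma C.1. That lemma applies to pairs from the same centre.

*(i)* The loss $1\{Z=Z'\}(J+J')(J-\pi_\gamma)^2$ is bounded by one and is $O(1)$-Lipschitz in $\gamma$. Its expectation exceeds the value at $\gamma_0$ by at least $L^{-3}\Delta(\gamma)^2\ge L^{-5}|\gamma-\gamma_0|^2$. Hoeffding's inequality on a $1/n$-net of $B$ bounds the uniform deviation of the empirical loss by $O(\sqrt{L\log n/n})$, with probability at least $0.9$. Its minimizer has the stated accuracy.

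*(ii)* Put $t_\gamma=f_\gamma(X)-f_\gamma(X')$ and

$$U(\gamma)=1\{Z=Z'\}\{(J+J')\sigma(t_\gamma)-J\}\nabla t_\gamma.$$

This vector is bounded. If $e^{\Gamma(u)}\propto(1+\mu u)^\nu$, let $y=(1+\mu\gamma_0^TX)/(1+\mu\gamma^TX)$, and define $y'$ likewise from $X'$. Then

$$(\gamma-\gamma_0)^T\nabla t_\gamma=\nu(y'-y),\qquad t_\gamma-t_{\gamma_0}=\nu(\log y'-\log y).$$

The first quantity is the second multiplied by a factor at least $\min(y,y')\ge c$. If $\Gamma$ is affine, the two are equal. In both cases $(\gamma-\gamma_0)^TEU(\gamma)\ge cL^{-3}\Delta(\gamma)^2$. Apply Lemma C.2, (H3) and Markov's inequality.

*(iii)* By analyticity, $\Gamma''/\Gamma'^2$ is nonconstant on every interval. Choose rationals $a_1,a_2\in(0,1/100)$ at which it takes different values and such that $|\Gamma(a_1)-\Gamma(a_2)|<1/10$. The function

$$\phi(s)=\Gamma\big(a_1+s/\Gamma'(a_1)\big)-\Gamma\big(a_2+s/\Gamma'(a_2)\big)$$

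has $\phi'(0)=0$ and $\phi''(0)\ne0$. For large $N$, put $s_+=N^{-2}$. There is $s_-\sim-N^{-2}$ with $\phi(s_-)=\phi(s_+)$, and it can be computed by bisection.

Fix a system of size $N$ and an index $i_*$. Write $\gamma=(\alpha,\chi/4,z/(4N))$ with $z\in\mathbb R^N$. The true values are $\alpha=(2b^0_{i_*}-1)/4$, $\chi=1$ and $z=b^0$. We identify a covariate vector with the linear form in $\gamma$ that it defines. Centre $0$ contains the zero form and the forms

$$N^{-2}\chi,\qquad N^{-2}\Big(\sum_iW_{ri}z_i-w_r\chi\Big)\ \text{for each }r,\qquad N^{-2}(4\alpha-2z_{i_*}+\chi).$$

Centre $i\in\{1,\dots,N\}$ contains the two forms

$$u_{il}(\gamma)=a_l\chi+\{s_-\chi+(s_+-s_-)z_i\}/\Gamma'(a_l),\qquad l=1,2.$$

For large $N$ all these vectors have norm at most one. Let $(Z,X)$ be uniform on this list, and take $\tau=1$ and $C=2$. On $[0,1]$, the baseline hazard is $e^{-\Gamma(0)}$ in centre $0$ and $\exp\{-\Gamma(u_{i2}(\gamma_0))\}$ in centre $i$.

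The two hazards in centre $i$ are $e^{\phi(s_+)}$ and $1$, whatever $b^0_i$ is. Those in centre $0$ are also known. So the data can be simulated without knowing $b^0$, and the stated bounds on hazard ratios and cure probabilities hold.

We verify (H3). Let $\gamma\in B$ and $\omega=N\Delta(\gamma)$. Within each centre, every log hazard ratio differs from its true value by $O(\omega)$. Centre $0$ gives $\chi=1+O(N^2\omega)$. Put $s=s_-+(s_+-s_-)z_i$, which is $O(1/N)$ because $|z_i|\le4N$. Centre $i$ gives $\phi(s)-\phi(s_+)=O(N^2\omega)$. By the error formula for linear interpolation,

$$|\phi(s)-\phi(s_+)|\ge c(s_+-s_-)^2|z_i(z_i-1)|.$$

Thus every $z_i$ is within $O(N^6\omega)$ of $\{0,1\}$.

If $\omega\le N^{-8}$, the rounded vector satisfies each integer equation with error less than one, so it equals $b^0$. The last form of centre $0$ then controls $\alpha$, and $|\gamma-\gamma_0|\le N^{O(1)}\omega$. If $\omega>N^{-8}$, the same bound is trivial. Hence the law belongs to $\mathcal M_\Gamma(N^{O(1)})$.

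Finding the sign reveals $b^0_{i_*}$. Majority votes over $O(\log N)$ runs for each $i_*$ solve the system, and Lemma C.4 concludes the proof. ∎

## B Proofs of the auxiliary statements

### Proof of (B.1)

Fix $\gamma\in B$. Put $g_i=g_0(X_i)$, $h_i=f_\gamma(X_i)-f_0(X_i)$, and

$$\phi_i(t)=a(t)e^{h_i/2},\qquad a(t)^2=\frac{\sum_jR_j(t)g_j}{\sum_jR_j(t)g_je^{h_j}},$$

with $a(t)=1$ when nobody is at risk. Define

$$\mathcal L=\prod_{i:\delta_i=1}\phi_i(Y_i)=e^{\{\ell_n(\gamma)-\ell_n(\gamma_0)\}/2},\qquad \mathcal H=\sum_i\int(1-\phi_i)R_ig_i\,d\Lambda_0.$$

The product $\mathcal Le^{\mathcal H}$ is the terminal value of the stochastic exponential of $\sum_i\int(\phi_i-1)\,dM_i$, where $M_i$ is the counting process martingale of subject $i$. This exponential is a nonnegative local martingale, so $E[\mathcal Le^{\mathcal H}]\le1$. Since $\sum_iR_ig_i\phi_i^2=\sum_iR_ig_i$, we also have

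$$\mathcal H=\tfrac12\sum_i\int(1-\phi_i)^2R_ig_i\,d\Lambda_0.$$

Consider two subjects $i,j$. Choose angles in $[0,\pi/2]$ with $\cos^2\vartheta_0=\pi_0(X_i,X_j)$ and $\cos^2\vartheta=\pi_\gamma(X_i,X_j)$. The sum $g_i(1-\phi_i)^2+g_j(1-\phi_j)^2$ is the squared distance from $(\sqrt{g_i},\sqrt{g_j})$ to a point on the line of angle $\vartheta$. It is therefore at least

$$(g_i+g_j)\sin^2(\vartheta-\vartheta_0)\ge(g_i+g_j)(\pi_\gamma-\pi_0)^2.$$

Summing over $\lfloor n/2\rfloor$ disjoint pairs gives

$$\mathcal H\ge\tfrac12\sum_{(i,j)}(g_i+g_j)\Lambda_0(Y_i\wedge Y_j)\,(\pi_\gamma-\pi_0)^2(X_i,X_j).$$

Given the covariates and $C_i,C_j>\tau$, the variable $(g_i+g_j)\Lambda_0(Y_i\wedge Y_j)$ is the minimum of a standard exponential variable and a number at least $2/L$. Given the covariates alone, it therefore exceeds $1/L$ with probability at least $1/(2L^2)$. Independence of the pairs yields

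$$Ee^{-\mathcal H}\le\{1-\Delta(\gamma)^2/(8L^3)\}^{\lfloor n/2\rfloor}.$$

By the Cauchy–Schwarz inequality and (H3),

$$E\mathcal L^{1/2}\le(Ee^{-\mathcal H})^{1/2}\le\exp(-cnL^{-5}|\gamma-\gamma_0|^2).$$

Apply Markov's inequality on a $1/(nL^k)$-net of $B$ with at most $(3nL^k)^d$ points. As $\ell_n$ is $2knL^k$-Lipschitz on $B$, the bound extends from the net to $B$. ∎

### Proof of (B.2)

*The parameter.* Fix a system of size $N$ and an index $i_*$. Pad the system to $K\log_2q$ unknowns, with an equation $b_i=0$ for each new unknown. Split the unknowns into $K$ blocks. Block $j$ of the solution is the binary expansion of some $s_j\in\{0,\dots,q-1\}$.

Write $\gamma=(\alpha,z/(4K))$, where $z=(z_{js})$ for $1\le j\le K$ and $0\le s<q$. The true values are

$$\alpha^0=(2b^0_{i_*}-1)/4,\qquad z^0_{js}=1\{s=s_j\},$$

so that $|\gamma_0|\le1/2$. Put $\chi_j=\sum_sz_{js}$. If unknown $i$ is the $l$th of block $j$, let $b_i(z)$ be the sum of $z_{js}$ over those $s$ whose $l$th binary digit is one. Then $b(z^0)=b^0$.

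*The covariates.* We identify covariate vectors with linear forms in $\gamma$. Group $0$ consists of the zero form and the forms

$$\chi_j\ \ (1\le j\le K),\qquad \chi_1+\sum_iW_{ri}b_i(z)-w_r\chi_1\ \ \text{for each }r,\qquad 4\alpha-2b_{i_*}(z)+2\chi_1.$$

Each displayed form equals $1$ at $\gamma_0$. Put $\rho=N^{-2q}$ and $v_{js}=jN+sN^{-4}$. Group $j\ge1$ consists of the forms

$$u_{ja}(\gamma)=\sum_sz_{js}\,\psi(v_{js}+a\rho),\qquad a=0,\dots,q.$$

Their true log relative risks are $V_j+a\rho$, where $V_j=v_{js_j}$.

Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on the rest of the list, which has at most $N^2$ entries. The list can be computed without knowing $b^0$. The dimension and the covariate norms are $N^{O(1)}$, and $0\le f_0(X)\le KN+1$.

*The baseline.* Let the baseline hazard be $Ne^{-V_j}$ on $[K-j,K-j+1)$ for $1\le j\le K$, and $1$ on $[K,K+1)$. Take $\tau=K+1$ and $C=K+2$. Then (H1) holds.

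A subject of group $j\ge0$ has log relative risk at most $jN+1$. Its cumulative hazard before time $K-j$ is at most

$$\sum_{l>j}Ne^{jN+1-lN}=O(Ne^{-N}).$$

For $j\ge1$, its hazard during the next unit of time is $Ne^{a\rho}$, and it survives that interval with probability at most $e^{-N}$. So its lifetime is within $O(Ne^{-N})$, in total variation, of $K-j$ plus an exponential variable of rate $Ne^{a\rho}$. With the same error, a subject of group $0$ has hazard $1$ or $e$ on $[K,K+1)$ and hazard zero elsewhere. These approximating laws do not involve $b^0$.

*Identifiability.* Let $\gamma\in B$ and $\omega=2N^2\Delta(\gamma)$. Then $|\pi_\gamma-\pi_0|\le\omega$ on every pair from the list. We claim that

$$|\gamma-\gamma_0|\le N^{O(q^2)}\omega.$$

As $|\gamma-\gamma_0|\le2$, we may assume that $\omega\le N^{-A_2q^2}$ for a large constant $A_2$.

Within a group, the true log hazard ratios lie in $[-1,1]$. Since $\sigma'\ge1/10$ on $[-2,2]$, those under $\gamma$ differ from them by at most $10\omega$. Comparison with the zero form shows that each other form of group $0$ is within $10\omega$ of $1$.

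For $j\ge1$, put $v=u_{j0}(\gamma)^k$. Since $|z_{js}|\le4N$,

$$|u_{j0}(\gamma)-\chi_j\psi(jN)|\le4Nq^2N^{-4}\le4N^{-2}.$$

Hence $v\in[N/2,2N^2]$. Comparison of $u_{ja}$ with $u_{j0}$ gives $|u_{ja}(\gamma)^k-v-a\rho|\le10\omega$. As $\psi'\le1$ on $[1,\infty)$, it follows that

$$\Big|\sum_sz_{js}\psi(v_{js}+a\rho)-\psi(v+a\rho)\Big|\le10\omega,\qquad a=0,\dots,q.$$

By Lemma C.3, each block of $z$ is within $N^{O(q^2)}\omega$ of a standard basis vector. Let $z^*$ consist of these basis vectors. The forms of group $0$ show that the integers $\sum_iW_{ri}b_i(z^*)-w_r$ have absolute value at most $N^{O(q^2)}\omega$. They vanish if $A_2$ is large enough. Uniqueness of the solution gives $b(z^*)=b^0$, so $z^*=z^0$. The last form of group $0$ then bounds $|\alpha-\alpha^0|$, which proves the claim.

The law therefore belongs to $\mathcal M(N^{A_1q^2},KN+1)$ for a suitable $A_1$.

*The reduction.* Run the algorithm on data from the approximating laws. It reads at most $t\le e^{N/2}$ observations, so its success probability changes by $o(1)$. Except with probability $o(1)$, all the digits and comparisons it requests are determined by $O(t+N)$ digits of the simulated variables. The simulation thus takes time $(Nt)^{O(1)}$ and returns $b^0_{i_*}$ with probability at least $0.6$. Majority votes over $O(\log N)$ runs for each $i_*$ give $b^0$. ∎

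### Proof of (B.3)

We may assume that $D\le L^k$. Put $\epsilon=L^{-a}$ and $\kappa=\epsilon/(8L)$.

*Step 1: a test set.* Take the covariates $x_1,\dots,x_m$ of $m$ subjects, with $m$ even. We claim that for a suitable $m=L^{O(1)}$, with probability at least $0.95$,

$$\gamma\in B\ \text{ and }\ \max_{i,l}|\pi_\gamma-\pi_0|(x_i,x_l)\le\kappa\quad\Longrightarrow\quad|\gamma-\gamma_0|\le\epsilon.\tag{$*$}$$

Take a $\kappa/(kL^k)$-net of $B$ with at most $(3kL^k/\kappa)^d$ points. A counterexample to $(*)$ has a neighbour $\gamma'$ in the net with $|\gamma'-\gamma_0|\ge\epsilon/2$ and with all discrepancies at most $2\kappa$. By (H3), $\Delta(\gamma')\ge4\kappa$, so a random pair has discrepancy above $2\kappa$ with probability at least $12\kappa^2$. The probability that none of $m/2$ disjoint pairs does so is at most $e^{-6m\kappa^2}$. A union bound proves the claim.

Now set

$$\nu=\frac{\kappa}{8k(2L)^k},\qquad \xi=\Big(\frac{\nu}{16m}\Big)^k,\qquad G=\big\lceil\sqrt{D\log D}+\log(1/\kappa)\big\rceil+8,\qquad \zeta=\frac{\xi e^{-G-1}}{4m}.$$

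Since $|\psi(y)-\psi(y')|\le2|y-y'|^{1/k}$, changing the argument of $\psi$ by at most $\xi$ changes its value by at most $\nu/(8m)$.

*Step 2: an enlarged model.* We have $f_0(x)=\langle\beta_0,x^{\otimes k}\rangle$, where $\beta_0=\gamma_0^{\otimes k}$ lies in the unit ball of $\mathbb R^{d^k}$. For a pair of subjects, put $\Phi=X^{\otimes k}-X'^{\otimes k}$ and

$$U(\beta)=\{(J+J')\sigma(\langle\beta,\Phi\rangle)-J\}\Phi.$$

Then $|U|\le2L^k$. Lemma C.1 and the bound $\sigma'\le1/4$ give $\langle EU(\beta),\beta-\beta_0\rangle\ge4L^{-3}\Delta(f)^2$ for $f(x)=\langle\beta,x^{\otimes k}\rangle$. Lemma C.2, applied to $n_1$ fresh pairs, produces a polynomial $\tilde f$ of this form with

$$E\Delta(\tilde f)^2\le L^{k+3}/\sqrt{n_1}.\tag{1}$$

This step is also valid for $k=1$.

By Markov's inequality, $n_1=L^{O(1)}e^{4G}$ pairs suffice to obtain rational approximations $\tilde f_i$ of $\tilde f(x_i)$ such that, with probability at least $0.95$,

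$$|\sigma(\tilde f_i-\tilde f_l)-\pi_0(x_i,x_l)|\le\zeta\quad\text{for all }i,l.\tag{2}$$

From now on we assume $(*)$ and (2). The algorithm is stopped if it exceeds the time bound derived below.

*Step 3: groups.* Sort the test points by $\tilde f_i$, and cut the list wherever consecutive values differ by more than $G$. Number the resulting groups $1,\dots,K$, and let $j(i)$ be the group of $x_i$. Let $r_i$ be $\tilde f_i$ minus the first value in its group, and let $\bar r_j$ be the largest $r_i$ in group $j$. Let $\lambda_j^0\in[-D,D]$ be the unknown value of $f_0$ at the first point of group $j$.

On $[-G-1,G+1]$ we have $\sigma'\ge e^{-G-1}/4$. By (2), each consecutive difference within a group is therefore estimated within $\xi/m$, and the true difference across a cut is at least $G-\xi/m$. Consequently

$$|f_0(x_i)-\lambda^0_{j(i)}-r_i|\le\xi,\tag{3}$$

and $\lambda=\lambda^0$ satisfies

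$$\lambda_{j+1}\ge\lambda_j+\bar r_j+G-1,\qquad1\le j<K.\tag{4}$$

In particular, $K\le1+2D/(G-1)$ and $\bar r_j\le2D+1$.

*Step 4: polynomial approximation.* We enumerate boxes $I_1\times\dots\times I_K$, each having at most one exceptional index.

- For an ordinary index, $I_j=[t-1,t+1]$, where $t\in[-D,D]$ is an integer such that $[t,t+\bar r_j]$ does not meet $(-2,2)$.
- For the exceptional index, $I_j=[t-\xi,t+\xi]$, where $t\in\xi\mathbb Z\cap[-D,D]$.

There are at most $L^{O(1)}(2D+1)^K$ boxes. By (4), at most one of the intervals $[\lambda_j^0,\lambda_j^0+\bar r_j]$ meets $[-3,3]$. Hence some box contains $\lambda^0$.

For each box and each $i$, we compute a rational polynomial $p_i$ of degree $O(\log L)$ with

$$|p_i(y)-\psi(y+r_i)|\le\nu/(4m)\quad\text{for }y\in I_{j(i)}.$$

For the exceptional index, a constant suffices. For an ordinary index, truncate the binomial series around $t+r_i$. Since $2\le|t+r_i|\le3D+1$, its $l$th term is $O(L2^{-l})$.

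*Step 5: elimination of $\gamma$.* Let $\mathbf X$ be a rational matrix whose $i$th row is within $\nu/(8m)$ of $x_i^T$. Put $p(\lambda)=(p_i(\lambda_{j(i)}))_{i\le m}$ and

$$V(\lambda)=\min_{\gamma\in\mathbb R^d}\big\{|\gamma|^2+\nu^{-2}|\mathbf X\gamma-p(\lambda)|^2\big\}.$$

The minimizer $\gamma(\lambda)$ is linear in $p(\lambda)$, and $V$ is quadratic in $p(\lambda)$. Both are thus polynomials in $\lambda$ of degree $O(\log L)$. Their coefficients can be computed exactly and have bit length $L^{O(1)}$.

Call a point $\lambda$ of the box *feasible* if it satisfies (4) and $V(\lambda)\le1$. In a box containing $\lambda^0$, inequality (3) shows that each coordinate of $\mathbf X\gamma_0-p(\lambda^0)$ is at most $\nu/(2m)$ in absolute value. So $V(\lambda^0)\le1/2$, and $\lambda^0$ is feasible.

Conversely, let $\lambda$ be feasible in any box, and put $\gamma=\gamma(\lambda)$. Then $\gamma\in B$ and $|\gamma^Tx_i-\psi(\lambda_{j(i)}+r_i)|\le2\nu$. Taking $k$th powers gives

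$$|f_\gamma(x_i)-\lambda_{j(i)}-r_i|\le2k(2L)^{k-1}\nu\le\kappa/4.$$

For two points of the same group, the log hazard ratios under $\gamma$ and $\gamma_0$ differ by at most $\kappa/2+2\xi\le\kappa$. For points of different groups, taken with the higher group first, both log hazard ratios are at least $G-2$. Both comparison probabilities then lie in $[1-\kappa,1]$. By $(*)$, every feasible $\lambda$ satisfies

$$|\gamma(\lambda)-\gamma_0|\le\epsilon.$$

*Step 6: computation.* Use Lemma C.5 to find a box with a feasible point. For each coordinate of $\gamma(\lambda)$, locate its maximum over the feasible set within $\epsilon$ by bisection, adding one polynomial inequality in each query. The resulting numbers are within $2\epsilon$ of the coordinates of $\gamma_0$.

Each query has $K$ variables and $O(K)$ inequalities of degree $O(\log L)$. As $K\le D+1$, the total time is at most

$$L^{O(1)}e^{O(G)}(D\log(2L))^{O(K)}.$$

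If $D\le\log L$, then $K=O(1)$ because $G\ge\log L$. Otherwise $\log(D\log(2L))=O(\log D)$, and $K\log D=O(\sqrt{D\log D})$. In both cases the time is $L^{O(1)}\exp(O(\sqrt{D\log D}))$. ∎

## C Technical lemmas

**Lemma C.1.** *For two independent subjects, put $J=1\{\delta=1,\,Y\le Y'\}$ and $J'=1\{\delta'=1,\,Y'\le Y\}$. Let $\varpi=E[J+J'\mid X,X']$. Under (H1), almost surely $J+J'\le1$, $\varpi\ge L^{-3}$, and $E[J\mid X,X']=\varpi\,\pi_0(X,X')$.*

*Proof.* Ties between failures have probability zero. We have

$$E[J\mid X,X']=g_0(X)\int P(Y\wedge Y'\ge t\mid X,X')\,d\Lambda_0(t),$$

and the same formula holds for $J'$ with $g_0(X')$. Finally, $J+J'=1$ on the event $T\le\tau<C\wedge C'$, whose conditional probability is at least $L^{-3}$. ∎

The next lemma is the usual analysis of online gradient descent (Zinkevich, 2003).

**Lemma C.2.** *Let $\beta_0$ lie in a Euclidean unit ball. Let $U_1,\dots,U_n$ be independent copies of a random vector field on that ball, with mean $\bar U$ and norm at most $M$. Start from $\beta_1=0$. Obtain $\beta_{i+1}$ by projecting $\beta_i-U_i(\beta_i)/(M\sqrt n)$ on the ball and rounding, inside the ball, with error at most $1/(2n)$. If $\tilde\beta$ is chosen uniformly from $\beta_1,\dots,\beta_n$, then*

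$$E\langle\bar U(\tilde\beta),\tilde\beta-\beta_0\rangle\le2M/\sqrt n.$$

*Proof.* Take expectations in

$$|\beta_{i+1}-\beta_0|^2\le|\beta_i-\beta_0|^2-\frac{2}{M\sqrt n}\langle U_i(\beta_i),\beta_i-\beta_0\rangle+\frac3n$$

and sum over $i$. ∎

The following lemma is what allows a single group to store $\log_2q$ bits.

**Lemma C.3.** *Let $k\ge3$, let $N$ be large, let $2\le q\le N^{1/3}$, and put $\rho=N^{-2q}$. Let $v,v_0,\dots,v_{q-1}\in[N/2,2N^2]$, where the $v_s$ are at mutual distances at least $N^{-4}$. If $z\in\mathbb R^q$ satisfies*

$$\Big|\sum_sz_s\psi(v_s+a\rho)-\psi(v+a\rho)\Big|\le\omega,\qquad a=0,\dots,q,$$

*then $z$ is within $N^{O(q^2)}\omega$ of a standard basis vector.*

*Proof.* Let $\mu$ be the signed measure with mass $z_s$ at each $v_s$ and mass $-1$ at $v$. Put

$$m_i=\int w^{1/k-i}\,d\mu(w),\qquad m_*=\max_{0\le i\le q}|m_i|.$$

We first bound $m_*$. The monic polynomial $(y-1/v)\prod_s(y-1/v_s)$ vanishes at $1/w$ for every $w$ in the support of $\mu$. The absolute values of its lower coefficients sum to at most $(1+2/N)^{q+1}-1\le1$. It gives a linear recurrence of order $q+1$ for $(m_i)$, and induction shows that $|m_i|\le m_*$ for all $i\ge0$.

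By the binomial series,

$$\int\psi(w+a\rho)\,d\mu(w)=\sum_{i\ge0}\binom{1/k}{i}m_i\rho^ia^i.$$

The binomial coefficients are at most one in absolute value. So the terms with $i\le q$ form a polynomial in $a$ that is bounded by $\omega+2(q\rho)^{q+1}m_*$ at $a=0,\dots,q$. By Lagrange interpolation, each of its coefficients is at most $(q+1)2^q$ times this bound. Moreover, for $1\le i\le q$,

$$\Big|\binom{1/k}{i}\Big|=\frac1{ki}\prod_{l=1}^{i-1}\Big(1-\frac1{kl}\Big)\ge\frac1{ki^2}.$$

It follows that

$$\rho^qm_*\le kq^2(q+1)2^q\{\omega+2(q\rho)^{q+1}m_*\}.$$

The coefficient of $m_*$ on the right is at most $4kN^{-2q/3}\rho^q\le\rho^q/2$. Hence $m_*\le N^{O(q^2)}\omega$.

Now put $y=1/v$ and $y_s=1/v_s$. The $y_s$ are at mutual distances at least $2N^{-9}$. If $y_{s_*}$ is the one closest to $y$, the others are at distance at least $N^{-9}$ from $y$. Integrating $w^{1/k}\prod_s(1/w-y_s)$ against $\mu$ gives $v^{1/k}\prod_s|y-y_s|\le2m_*$. Therefore $|y-y_{s_*}|\le2N^{9q}m_*$.

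Let $P_s$ be the Lagrange basis polynomials for the nodes $y_s$. Their coefficients are at most $N^{O(q)}$ in absolute value. Integrating $w^{1/k}P_s(1/w)$ against $\mu$ gives

$$|z_sv_s^{1/k}-y^{-1/k}P_s(y)|\le N^{O(q)}m_*.$$

The function $y\mapsto y^{-1/k}P_s(y)$ is $N^{O(q)}$-Lipschitz on $[1/(2N^2),2/N]$, and its value at $y_{s_*}$ is $v_s^{1/k}1\{s=s_*\}$. Hence $|z_s-1\{s=s_*\}|\le N^{O(q)}m_*$ for every $s$. ∎

**Lemma C.4.** *If systems of size $N$ can be solved with probability $2/3$ in polynomial time, then NP = RP. Under rETH there is $c_0>0$ such that they cannot be solved with probability $2/3$ in time $O(e^{c_0N})$.*

*Proof.* Unique 3-SAT is 3-SAT with the promise of at most one satisfying assignment. We use three published results.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then NP = RP (Valiant and Vazirani, 1986).
- If Unique 3-SAT with $m$ variables has randomized algorithms of time $O(2^{\varepsilon m})$ for every $\varepsilon>0$, then so does 3-SAT (Calabro et al., 2008).
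- For every $\varepsilon>0$, a 3-CNF with $m$ variables can be rewritten, in time $2^{\varepsilon m}m^{O(1)}$, as a disjunction of at most $2^{\varepsilon m}$ 3-CNFs on the same variables, each with at most $C_\varepsilon m$ clauses (Impagliazzo et al., 2001).

For each clause, introduce two new bits $b',b''$ and require the sum of its literals to equal $1+b'+2b''$. The new bits are uniquely determined if the clause is satisfied, and they do not exist otherwise. A uniquely satisfiable formula with $m$ variables and $m'$ clauses thus becomes a system of size $m+2m'$. A proposed solution can be checked, so the first assertion follows.

For the second assertion, apply this transformation to each member of the disjunction. Each member has at most one satisfying assignment. If systems could be solved in time $O(e^{c_0N})$ for every $c_0>0$, the choice $c_0=\varepsilon/(1+2C_\varepsilon)$ would solve Unique 3-SAT in time $e^{O(\varepsilon m)}$ for every $\varepsilon>0$. This contradicts rETH. ∎

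**Lemma C.5** (Renegar, 1992, Theorem 1.1). *Consider $s$ polynomial inequalities of degree at most $p$ in $K$ real variables, where $s,p\ge2$, with integer coefficients of bit length at most $b$. Whether they have a common solution can be decided in time $b^{O(1)}(sp)^{O(K)}$.*
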